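# Why Does the Nuclear Norm Generalize? A Short Proof of Out-of-Context Reasoning in One-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained on facts about many subjects, and on the implications of those facts for only a few, can predict the missing implications. Huang et al. (2025) explain this out-of-context reasoning (OCR) with a theorem about two max-margin programs. The nuclear-norm solution has test margin at least $\min\{\sqrt{m_{\mathsf{train}}/m_{\mathsf{test}}},1\}$, while the Frobenius-norm solution cannot distinguish the candidate implications. We give a short, self-contained proof of this theorem. For the nuclear norm, we apply $\|\mathbf u\|^2+\|\mathbf v\|^2\ge 2\langle \mathbf u,\mathbf v\rangle$ to token vectors. The equality case shows that each unseen weight is a fixed multiple of a trained weight. The argument needs no symmetrization and no computation of singular values. It also proves uniqueness, which removes the regularity assumption from the original statement. For the Frobenius norm, two permutations suffice.

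## 1 Introduction

Fine-tuned language models can answer questions about consequences of newly learned facts (Feng et al., 2024). Huang et al. (2025) reproduce this behavior in a one-layer attention model and trace it to the parameterization. Separate output and value matrices are associated with a nuclear-norm SVM, which generalizes. A merged output-value matrix is associated with a Frobenius-norm SVM, which does not. This separation is their main result (Theorem 2 of their paper).

Their proof uses ten lemmas. It averages a solution over permutations to obtain a matrix with twelve parameters, computes the singular value decomposition of that matrix, and minimizes the resulting radicals case by case. An additional assumption extends the conclusion to all solutions. Yet the final bound is simple, which suggests the following question:

> *Is there a direct reason why the training constraints determine the weights of unseen implications?*

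There is, and it is the symmetry of the inner product.

> **Example 1: An unseen implication as a transposed fact.**
>
> **Training:** "Mina lives in Lisbon." "Mina speaks Portuguese." "Omar lives in Lisbon."
>
> **Test:** "Omar speaks …"
>
> Write each weight as an inner product of token vectors, and center the cities and the languages. Minimizing the nuclear norm makes *Omar* parallel to *Lisbon*, and *Portuguese* parallel to *Mina*. Hence, for some $\rho>0$,
> $$\langle \text{Portuguese},\text{Omar}\rangle=\rho\,\langle \text{Mina},\text{Lisbon}\rangle .$$
> The right side is the weight of a training fact.

The paper makes this argument precise.

- In Section 2, we describe the task and the two programs.
- In Section 3, we state the theorem without the regularity assumption and explain the proof.
- In Appendix A, we prove it in full, using no result of Huang et al. (2025).

### 1.1 Related works

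**Out-of-context reasoning.** The task, the margin bounds, the optimal matrix and its nuclear norm are all due to Huang et al. (2025). They also observe numerically that the two relation vectors are opposite to each other and orthogonal to the subjects. Our Frobenius argument starts, as theirs does, from uniqueness and class symmetry. Lin et al. (2025) and Ma et al. (2026) study related nuclear-norm programs for two-hop reasoning and the reversal curse, under uniqueness assumptions. Xu et al. (2026) study analogical reasoning through training dynamics. We know of no other proof of the theorem considered here.

**Implicit bias.** Lyu and Li (2020) relate gradient flow on homogeneous models to KKT points of margin maximization, which motivates both programs. The description of the nuclear norm through factorizations is classical (Srebro et al., 2004; Recht et al., 2010).

**Neural collapse.** Our technique comes from the analysis of neural collapse (Papyan et al., 2020; Fang et al., 2021). There one averages margins, bounds them by norms, and deduces from the equality case that features align with classifiers. The closest result is Theorem 3.1 of Ji et al. (2022), on a single balanced classification problem. Thrampoulidis et al. (2022) prove uniqueness for an imbalanced nuclear-norm SVM by a dual certificate. In OCR, two classification problems share their subject vectors and some labels are withheld. We add a weighting that couples the two problems, and the transposition in Example 1, which recovers the withheld labels.

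## 2 Setup

**Basic notations.** Write $[n]=\{1,\dots,n\}$. The nuclear and Frobenius norms are $\|\cdot\|_\star$ and $\|\cdot\|_F$. Let $\mathbf 1\in\mathbb R^n$ be the all-one vector and let
$$\mathbf C=\mathbf I_n-\mathbf 1\mathbf 1^\top/n .$$
This is an orthogonal projection of trace $n-1$. Its $i$-th column is the only vector with sum zero whose $i$-th entry exceeds every other entry by exactly $1$.

**Task structures.** There are two relations, $\mathcal R=\{r_1,r_2\}$. The answer set $\mathcal A$ consists of facts $\mathcal A_1=\{b_1,\dots,b_n\}$ and implications $\mathcal A_2=\{c_1,\dots,c_n\}$. The subject set $\mathcal S$ is divided into $n$ classes. Each class contains
$$p:=m_{\mathsf{train}}\ge1\ \text{ training subjects}\qquad\text{and}\qquad q:=m_{\mathsf{test}}\ge1\ \text{ test subjects}.$$
A subject $z$ of class $i$ has correct answers $a^*(z,r_1)=b_i$ and $a^*(z,r_2)=c_i$.

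**Dataset constructions.** We reserve the letter $s$ for training subjects and $t$ for test subjects. The set $\mathcal D_{\mathsf{train}}$ consists of all prompts $(s,r_1)$, $(s,r_2)$ and $(t,r_1)$. The set $\mathcal D_{\mathsf{test}}$ consists of all prompts $(t,r_2)$.

**Margins and SVM forms.** With attention fixed, the model is a matrix $\mathbf W$ with rows indexed by $\mathcal A$ and columns by $\mathcal S\cup\mathcal R$. Its logits and margins are
$$f((z,r),a)=\mathbf W(a,z)+\mathbf W(a,r),\qquad h_{(z,r),a}(\mathbf W)=f((z,r),a^*(z,r))-f((z,r),a).$$
Call $\mathbf W$ *feasible* if $h_{(z,r),a}(\mathbf W)\ge1$ for all $(z,r)\in\mathcal D_{\mathsf{train}}$ and all $a\ne a^*(z,r)$. The programs for the factorized and non-factorized models are, respectively,
$$\min_{\mathbf W\text{ feasible}}\tfrac12\|\mathbf W\|_\star^2, \tag{Nuc-SVM}$$
$$\min_{\mathbf W\text{ feasible}}\tfrac12\|\mathbf W\|_F^2. \tag{Fro-SVM}$$

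Huang et al. (2025) state these programs for a larger matrix indexed by the whole vocabulary, whose additional entries occur in no margin. Deleting rows and columns increases neither norm, and padding with zeros preserves both. The relevant block of any solution of their programs therefore solves the corresponding program above.

## 3 Theoretical Results

Let $\rho=\min\{\sqrt{p/q},1\}$. Order the rows as $b_1,\dots,b_n,c_1,\dots,c_n$. Group the subject columns into blocks with one subject from each class, and put $r_1,r_2$ last. Define
$$
\mathbf W^*=\Bigg[\ \underbrace{\begin{matrix}\mathbf C&\cdots&\mathbf C\\ \mathbf C&\cdots&\mathbf C\end{matrix}}_{p\text{ training blocks}}\quad
\underbrace{\begin{matrix}\mathbf C&\cdots&\mathbf C\\ \rho\mathbf C&\cdots&\rho\mathbf C\end{matrix}}_{q\text{ test blocks}}\quad
\begin{matrix}\mathbf 1/2&-\mathbf 1/2\\ -\mathbf 1/2&\mathbf 1/2\end{matrix}\ \Bigg].
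$$

**Theorem 1** (OCR in the two models, without regularity conditions). *Let $n>1$.*

1. *The matrix $\mathbf W^*$ is the unique solution of (Nuc-SVM). For every $(t,r_2)\in\mathcal D_{\mathsf{test}}$ and every $a\in\mathcal A\setminus\{a^*(t,r_2)\}$,*
$$h_{(t,r_2),a}(\mathbf W^*)\ \ge\ \min\Big\{\sqrt{m_{\mathsf{train}}/m_{\mathsf{test}}},\,1\Big\},$$
*with equality when $a\in\mathcal A_2$.*

2. *The program (Fro-SVM) has a unique solution $\mathbf W$. For every $(t,r_2)\in\mathcal D_{\mathsf{test}}$ and every $a\in\mathcal A_2\setminus\{a^*(t,r_2)\}$,*
$$h_{(t,r_2),a}(\mathbf W)=0.$$

The proof is given in Appendix A.

**Where the square root comes from.** We bound the nuclear norm from below by pairing each subject with the answers on which it is trained. The $q$ test subjects of a class can be paired only with their fact. The $p$ training subjects can divide their weight, giving $\delta$ to the fact and $p-\delta$ to the implication. We make the two totals as equal as possible:
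$$\delta=\tfrac12\max\{p-q,0\},\qquad \alpha=\sqrt{q+\delta},\qquad \beta=\sqrt{p-\delta}. \tag{1}$$
Then $\alpha,\beta>0$ and $\beta/\alpha=\rho$, and either $\delta=0$ or $\alpha=\beta$. At the optimum, a centered fact vector is $\alpha$ times the vector of each of its test subjects. A centered implication vector is $\beta$ times the vector of each of its training subjects. This gives the factor $\rho$ in Example 1.

**The regularity condition always holds.** Assumption 3 of Huang et al. (2025) requires each solution either to have their symmetric block form or to have a column with nonzero sum. Theorem 1 shows that the first alternative is automatic.

## 4 Conclusions

The OCR margin follows from the AM–GM inequality and its equality case, by one argument for all ratios $m_{\mathsf{train}}/m_{\mathsf{test}}$. Like the original result, Theorem 1 concerns global solutions of the two programs. It does not assert that gradient flow on the factors reaches one. A natural next step is to see whether similar pairings remove the uniqueness assumptions for two-hop reasoning and the reversal curse.

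## A Proof of Theorem 1

**Useful notations.** An *embedding* of $\mathbf W$ assigns a vector to each token so that $\mathbf W(a,z)=\langle\mathbf a,\mathbf z\rangle$ for all $a\in\mathcal A$ and $z\in\mathcal S\cup\mathcal R$. The vectors lie in a common Euclidean space of any dimension, and each is denoted by the name of its token in bold. The *cost* of an embedding is the sum of the squared lengths of all its vectors. By AM–GM we mean $\|\mathbf u\|^2+\|\mathbf v\|^2\ge2\langle\mathbf u,\mathbf v\rangle$, with equality exactly when $\mathbf u=\mathbf v$.

### A.1 Proof for factorized model

We bound the nuclear norm of every feasible matrix from below, show that $\mathbf W^*$ attains the bound, and read off the equality case. We first recall a standard fact, with its proof.

**Lemma 1** (Srebro et al., 2004). *The minimum cost of an embedding of $\mathbf W$ is $2\|\mathbf W\|_\star$.*

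*Proof.* An embedding is a factorization $\mathbf W=\mathbf U\mathbf V^\top$, with cost $\|\mathbf U\|_F^2+\|\mathbf V\|_F^2$. Let $\mathbf W=\sum_j\sigma_j\boldsymbol\xi_j\boldsymbol\eta_j^\top$ be a singular value decomposition. By AM–GM and orthonormality,
$$2\|\mathbf W\|_\star=\sum_j2\langle\mathbf U^\top\boldsymbol\xi_j,\mathbf V^\top\boldsymbol\eta_j\rangle\le\|\mathbf U\|_F^2+\|\mathbf V\|_F^2 .$$
The factors with columns $\sqrt{\sigma_j}\,\boldsymbol\xi_j$ and $\sqrt{\sigma_j}\,\boldsymbol\eta_j$ give equality. ∎

**Step 1: Lower bound.** Let $\mathbf W$ be feasible and take an embedding of minimum cost. Write
$$\mathbf b_i=\bar{\mathbf b}+\mathbf x_i,\qquad \mathbf c_i=\bar{\mathbf c}+\mathbf y_i,\qquad\text{where }\ \textstyle\sum_i\mathbf x_i=\sum_i\mathbf y_i=\mathbf 0 .$$
From now on, $s$ and $t$ are arbitrary training and test subjects of class $i$, and $\mathbb E$ is the uniform average over all such triples $(i,s,t)$. By Lemma 1,
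$$2\|\mathbf W\|_\star=n\,\mathbb E\Big[\|\mathbf x_i\|^2+\|\mathbf y_i\|^2+p\|\mathbf s\|^2+q\|\mathbf t\|^2\Big]+\Big[n\|\bar{\mathbf b}\|^2+n\|\bar{\mathbf c}\|^2+\|\mathbf r_1\|^2+\|\mathbf r_2\|^2\Big]. \tag{2}$$

Feasibility gives, for all $k\ne i$,
$$\langle\mathbf x_i-\mathbf x_k,\ \mathbf t+\mathbf r_1\rangle\ge1,\qquad \langle\mathbf y_i-\mathbf y_k,\ \mathbf s+\mathbf r_2\rangle\ge1, \tag{3}$$
$$\langle\mathbf x_i-\mathbf x_k,\ \mathbf s+\mathbf r_1\rangle\ge1, \tag{4}$$
$$\langle\mathbf b_i-\mathbf c_i,\ \mathbf s+\mathbf r_1\rangle\ge1,\qquad \langle\mathbf c_i-\mathbf b_i,\ \mathbf s+\mathbf r_2\rangle\ge1. \tag{5}$$

Sum each inequality in (3) and (4) over $k\neq i$, which turns its first argument into $n\mathbf x_i$ or $n\mathbf y_i$. Then apply $\mathbb E$. The relation vectors drop out because $\mathbb E\,\mathbf x_i=\mathbb E\,\mathbf y_i=\mathbf 0$, so
$$n\,\mathbb E\langle\mathbf x_i,\mathbf t\rangle\ge n-1,\qquad n\,\mathbb E\langle\mathbf y_i,\mathbf s\rangle\ge n-1,\qquad n\,\mathbb E\langle\mathbf x_i,\mathbf s\rangle\ge n-1. \tag{6}$$
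Adding the two inequalities in (5) and applying $\mathbb E$ gives
$$\langle\bar{\mathbf b}-\bar{\mathbf c},\ \mathbf r_1-\mathbf r_2\rangle\ge2. \tag{7}$$

By (1), $\alpha^2=q+\delta$ and $\beta^2=p-\delta$. We can therefore regroup the first bracket in (2) and apply AM–GM three times:
$$
\begin{aligned}
&q\big(\|\mathbf x_i/\alpha\|^2+\|\mathbf t\|^2\big)+\big(\|\mathbf y_i\|^2+\|\beta\mathbf s\|^2\big)+\delta\big(\|\mathbf x_i/\alpha\|^2+\|\mathbf s\|^2\big)\\
&\qquad\ge\ \frac{2q}{\alpha}\langle\mathbf x_i,\mathbf t\rangle+2\beta\langle\mathbf y_i,\mathbf s\rangle+\frac{2\delta}{\alpha}\langle\mathbf x_i,\mathbf s\rangle .
\end{aligned}\tag{8}
$$
For the second bracket, sum AM–GM over the four pairs with $\mathbf u\in\{\sqrt n\,\bar{\mathbf b},-\sqrt n\,\bar{\mathbf c}\}$ and $\mathbf v\in\{\mathbf r_1,-\mathbf r_2\}$, and divide by two:
$$n\|\bar{\mathbf b}\|^2+n\|\bar{\mathbf c}\|^2+\|\mathbf r_1\|^2+\|\mathbf r_2\|^2\ \ge\ \sqrt n\,\langle\bar{\mathbf b}-\bar{\mathbf c},\ \mathbf r_1-\mathbf r_2\rangle. \tag{9}$$
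Substituting (6)–(9) into (2) yields
$$\|\mathbf W\|_\star\ \ge\ (n-1)(\alpha+\beta)+\sqrt n. \tag{10}$$

**Step 2: $\mathbf W^*$ attains the bound.** Consider a training prompt of class $i$. Under $\mathbf W^*$, the margin against a wrong answer of the same type (fact or implication) is $C_{ii}-C_{ki}=1$. Against an answer of the other type it is $1+C_{ii}-C_{ki}$ or $1+C_{ii}-\rho C_{ki}$, and both are at least $1$. So $\mathbf W^*$ is feasible.

Choose unit vectors $\mathbf u,\mathbf u'\in\mathbb R^2$ with $\langle\mathbf u,\mathbf u'\rangle=\sqrt\rho$. Put $\mathbf g_i=\mathbf C_i\otimes\mathbf u$ and $\mathbf g_i'=\mathbf C_i\otimes\mathbf u'$, where $\mathbf C_i$ is the $i$-th column of $\mathbf C$. Then
$$\langle\mathbf g_k,\mathbf g_i\rangle=\langle\mathbf g'_k,\mathbf g'_i\rangle=C_{ki},\qquad \langle\mathbf g_k,\mathbf g'_i\rangle=\sqrt\rho\,C_{ki}.$$
Take $\mathbf w$ in an additional orthogonal direction with $\|\mathbf w\|^2=1/(2\sqrt n)$. Since $\beta/\alpha=\rho$, the vectors
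$$\mathbf b_i=\sqrt\alpha\,\mathbf g_i+\mathbf w,\quad \mathbf c_i=\sqrt\beta\,\mathbf g'_i-\mathbf w,\quad \mathbf t=\frac{\mathbf g_i}{\sqrt\alpha},\quad \mathbf s=\frac{\mathbf g'_i}{\sqrt\beta},\quad \mathbf r_1=-\mathbf r_2=\sqrt n\,\mathbf w$$
form an embedding of $\mathbf W^*$. Its cost is $(n-1)(\alpha+\beta+q/\alpha+p/\beta)+2\sqrt n$. Because $\delta=0$ or $\alpha=\beta$,
$$q/\alpha+p/\beta=\alpha+\beta+\delta(1/\beta-1/\alpha)=\alpha+\beta .$$
By Lemma 1, $\mathbf W^*$ attains (10) and solves (Nuc-SVM).

**Step 3: The equality case.** Let $\mathbf W$ be any solution, embedded as in Step 1. It attains (10), so every inequality used there with positive weight is an equality. This includes (3), (5) and (7). It also includes the first two uses of AM–GM in (8) and all four in (9), which give
$$\mathbf t=\mathbf x_i/\alpha,\qquad \mathbf s=\mathbf y_i/\beta,\qquad \mathbf r_1=-\mathbf r_2=\sqrt n\,\bar{\mathbf b}=-\sqrt n\,\bar{\mathbf c}. \tag{11}$$

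The $n$ numbers $\langle\mathbf x_k,\mathbf t+\mathbf r_1\rangle$, $k\in[n]$, sum to zero. By equality in (3), the $i$-th exceeds each of the others by $1$. Hence
$$\langle\mathbf x_k,\ \mathbf x_i/\alpha+\mathbf r_1\rangle=C_{ki},\qquad\text{and likewise}\qquad\langle\mathbf y_k,\ \mathbf y_i/\beta+\mathbf r_2\rangle=C_{ki}, \tag{12}$$
for all $i,k\in[n]$. Summing over $i$ gives $\langle\mathbf x_k,\mathbf r_1\rangle=\langle\mathbf y_k,\mathbf r_2\rangle=0$. By (11), every $\mathbf x_k$, every $\mathbf y_k$ and every subject vector is thus orthogonal to $\mathbf r_1,\mathbf r_2,\bar{\mathbf b},\bar{\mathbf c}$. We can now read off all entries of $\mathbf W$.

- *Relation columns.* By (11) and equality in (7), $4\langle\bar{\mathbf b},\mathbf r_1\rangle=2$. So $\mathbf W(b_k,r_1)=\mathbf W(c_k,r_2)=\frac12$ and $\mathbf W(b_k,r_2)=\mathbf W(c_k,r_1)=-\frac12$.

- *Facts of test subjects and implications of training subjects.* By (12), $\mathbf W(b_k,t)=\mathbf W(c_k,s)=C_{ki}$.

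- *Facts of training subjects.* Equality in (5) gives $\mathbf W(b_i,s)=\mathbf W(c_i,s)=C_{ii}$. With (4), this gives $\mathbf W(b_k,s)=\langle\mathbf x_k,\mathbf s\rangle\le C_{ki}$ for every $k$. Both sides sum to zero over $k$, so $\mathbf W(b_k,s)=C_{ki}$.

- *Implications of test subjects.* Let $s'$ be a training subject of class $k$. By (11) and the previous item,
$$\mathbf W(c_k,t)=\langle\mathbf y_k,\mathbf t\rangle=\langle\beta\mathbf s',\ \mathbf x_i/\alpha\rangle=\rho\,\mathbf W(b_i,s')=\rho\,C_{ki}.$$

Therefore $\mathbf W=\mathbf W^*$.

Finally, on the test prompt $(t,r_2)$, the logit of $c_k$ is $\rho C_{ki}+\frac12$ and the logit of $b_k$ is $C_{ki}-\frac12$. The margin against $c_k$, for $k\ne i$, is exactly $\rho$. The margin against any $b_k$ is
$$1+\rho C_{ii}-C_{ki}\ \ge\ 1-(1-\rho)C_{ii}\ \ge\ \rho .$$
This proves part 1. ∎

### A.2 Proof for non-factorized model

The feasible set is closed and convex, and it contains $\mathbf W^*$. It therefore has a unique point $\mathbf W$ of least Frobenius norm.

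Permuting the $n$ classes, together with their subjects and answers, preserves feasibility and the norm. By uniqueness, $\mathbf W(c_k,r_1)$ and $\mathbf W(c_k,r_2)$ do not depend on $k$.

Now fix a test subject $t$ of class $i$. The entry $\mathbf W(c_k,t)$ occurs in exactly one constraint, namely
$$\mathbf W(c_k,t)\ \le\ \mathbf W(b_i,t)+\mathbf W(b_i,r_1)-\mathbf W(c_k,r_1)-1 .$$
The right side does not depend on $k$. Permuting only the entries $\mathbf W(c_1,t),\dots,\mathbf W(c_n,t)$ thus also preserves feasibility and the norm, so these entries are equal by uniqueness. All answers in $\mathcal A_2$ then have the same logit on $(t,r_2)$, which proves part 2. ∎
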